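# The price of Fisher information in Explicit dual control: sharp small-noise rates for Terrain-Aided Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flayac, Dahia, Hérissé and Jean proposed to read Explicit dual control as an approximation of the problem of minimising the estimation error. We measure the quality of this approximation in their Terrain-Aided Navigation model. All noises have size $\varepsilon$, the process noise is nondegenerate, there is no control cost, and the discount horizon is $\varepsilon^{-\kappa}$ with $\kappa>4/3$. We consider information penalties that depend on the horizontal position and have finitely many nondegenerate, well separated minima. If the penalty is a strictly decreasing function of the slope, every optimal explicit controller has Mean Square Error at least of order $\varepsilon^{6/5}$, although $\varepsilon^2$ is achievable. This case covers an open dense set of terrains that flatten at infinity. Under a similar nondegeneracy assumption, the same bound holds for feedback policies that minimise the posterior Cramér–Rao bound. A penalty whose minima lie at points of nonzero Gaussian curvature gives the better order $\varepsilon^{4/3}$. Both orders are exact when $\kappa<2$. They follow from a sharp trade-off between the information criterion and the true error, valid for every policy.

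## 1 Introduction

When a system is only partially observed, the control affects the quality of future estimates [1]. Explicit dual controllers account for this effect by adding a loss of information to the cost. In [2], this practice is related to a joint estimation and control problem, in which the added term is the optimal estimation error. It is then suggested that the usual losses of information approximate this term. The leading example is Terrain-Aided Navigation (TAN), where a drone locates itself by measuring its height above a known map. Two kinds of criteria are put forward there.

First, one can penalise the state, typically through the norm of the gradient of the map. Such a cost is linear in the conditional distribution, whereas the estimation error is not. This mismatch is noted in [2], and it motivates the belief-dependent rewards of [3]. It does not determine how much is lost, because a controller may still have to localise itself in order to keep a state penalty low.

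Secondly, one can minimise the posterior Cramér–Rao bound (PCRB) of [4]. It is a standard benchmark in TAN [5] and has been used for planning [6, 7]. It averages the Fisher information over all trajectories, which has led to conditional variants [8]. Again, looseness of a bound does not imply that its minimisers perform badly.

The closest quantitative results concern other models. In adaptive linear-quadratic control, regret lower bounds come from the lack of information under the optimal feedback [9, 10]. A related balance between experimentation and parameter drift appears in dynamic pricing [11]. Gaps between open-loop, certainty-equivalent and optimal control with action-dependent observations are studied in [12]. We know of no earlier rate for the estimation error of the optimal solutions of an Explicit dual control problem in TAN.

In this paper, such rates are obtained when all noises have size $\varepsilon\to0$, the process noise is nondegenerate, the control cost is zero and the horizon is $\varepsilon^{-\kappa}$ with $\kappa>4/3$. The information criterion is assumed to single out finitely many nondegenerate, well separated positions. The results for the Mean Square Error (MSE) are as follows.

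| Criterion minimised over feedback policies | Order of the MSE |
|---|---|
| Estimation error | $\varepsilon^{2}$ |
| Position penalty with minima at points of nonzero Gaussian curvature | $\varepsilon^{4/3}$ |
| Strictly decreasing function of the slope | $\varepsilon^{6/5}$ |
| Trace of the PCRB | $\varepsilon^{6/5}$ |

The last three entries are lower bounds for every optimal policy. They are also upper bounds when $\kappa<2$. Thus the two Fisher criteria lose a factor $\varepsilon^{-4/5}$, and they can do worse than a penalty that ignores information.

The reason is geometric. Both criteria make the drone hover. Since the altitude is unknown, the drone learns its horizontal position from variations of the slope. But a point of extremal slope is a critical point of the gradient map, so in one direction the slope varies only at second order.

Section 2 fixes the notations and Section 3 describes the model. Section 4 establishes the trade-off between hovering and localisation. Section 5 applies it to Explicit dual control. Section 6 checks the assumptions on classes of terrains. The longer proofs are in the appendices.

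## 2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\partial_e$ for the derivative along $e$, and $a\wedge b=\min(a,b)$. For a discount factor $\alpha$ and a random sequence $(F_k)$, set
$$\mathbb M[F_k]=(1-\alpha)\sum_{k\ge0}\alpha^k\,\mathbb E[F_k].$$
The positive constants $c,C$ may change from line to line. They depend on the fixed data of the problem, but not on $\varepsilon$, the time or the policy. We write $F\asymp G$ if $cG\le F\le CG$. All results are stated for sufficiently small $\varepsilon$.

## 3 Elements of Terrain-Aided Navigation and dual control

### 3.1 Setup

We use the model of [2, Section 7] with unit sampling period. The state $X_k=(Z_k,H_k,V_k)$ consists of a horizontal position in $\mathbb R^2$, an altitude, and a velocity in $\mathbb R^3$. It satisfies
$$X_{k+1}=AX_k+BU_k+\varepsilon\xi_k,\qquad A=\begin{pmatrix}I_3&I_3\\0&I_3\end{pmatrix},\quad B=\begin{pmatrix}I_3/2\\ I_3\end{pmatrix},\quad \|U_k\|\le U_{\max}.\tag{1}$$
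Here $U_{\max}>0$ and $X_0=\bar x_0+\varepsilon\xi_{-1}$, where $\bar x_0$ has zero velocity. We split $\xi_k=(\xi_k^p,\xi_k^v)$ into position and velocity parts. For a map $h:\mathbb R^2\to\mathbb R$, the observations are
$$Y_k=(Y_k^v,Y_k^h)=\big(V_k,\;H_k-h(Z_k)\big)+\varepsilon\eta_k.\tag{2}$$

**Assumption 3.1.**

1. The map $h$ is $C^3$, with bounded derivatives of orders one to three.
2. The variables $\xi_k,\eta_k$ are all independent. We have $\xi_k\sim\mathcal N(0,Q)$ with $Q$ positive definite. The $\eta_k$ share a centred law with finite moments of every order.
3. The discount factor satisfies $1-\alpha=\varepsilon^\kappa$, with $\kappa>4/3$ fixed.

This assumption is in force throughout. It allows bounded as well as Gaussian sensor noise.

The information $I_k$ consists of $Y_0,\dots,Y_k$ and an independent random seed. A policy $\pi$ chooses $U_k$ as a measurable function of $I_k$. Controllers based on particle filters are therefore included.

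### 3.2 Optimal control with an estimation-based cost

With zero control cost and squared estimation error, the control step of [2] minimises
$$\mathcal E(\pi)=\mathbb M\big[\|X_k-\mathbb E[X_k\mid I_k]\|^2\big].$$
Any estimator $\hat Z_k$ of $Z_k$ gives an estimator $(\hat Z_k,\,Y_k^h+h(\hat Z_k),\,Y_k^v)$ of $X_k$. Since $h$ is Lipschitz,
$$\mathcal E(\pi)\le C\,\mathbb M\big[\|Z_k-\hat Z_k\|^2\big]+C\varepsilon^2.\tag{3}$$

### 3.3 Explicit dual control

For a loss of information $g^{info}$ depending on the horizontal position, the explicit problem of [2] minimises
$$\Delta(\pi)=\mathbb M[\psi(Z_k)],\qquad \psi=g^{info}-\min g^{info}.\tag{4}$$
We call $\pi$ *near-optimal* if $\Delta(\pi)\le2\inf\Delta$. Every optimal policy is near-optimal. The notion does not change when $g^{info}$ is multiplied by a positive weight.

## 4 Hovering and localisation

### 4.1 Statement of the problem

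Let $\mathcal Z\subset\mathbb R^2$ be finite and nonempty. We measure how closely the drone stays to $\mathcal Z$ by
$$d(z)=\operatorname{dist}(z,\mathcal Z)\wedge1,\qquad \mathcal R(\pi)=\mathbb M[d(Z_k)^2].$$

We call $\mathcal Z$ *separated* if every nonzero vector $z-2z'+z''$ with $z,z',z''\in\mathcal Z$ has norm greater than $U_{\max}$. A single point is always separated. In physical units, $U_{\max}$ is the maximal acceleration times the squared sampling period. A given finite set is therefore separated when the sampling is fast enough.

A point $z$ has *order 1* if $\nabla^2h(z)$ is invertible, that is, if the terrain has nonzero Gaussian curvature there. It has *order 2* if $\nabla^2h(z)$ is singular and the linear map
$$e\mapsto\big(\partial_e\nabla h(z),\ \partial_e\nabla^2h(z)\big)$$
is injective. For $q\in\{1,2\}$, set
$$\beta_q=\frac{2q+2}{2q+1},\qquad\text{so that }\ \beta_1=\tfrac43,\quad\beta_2=\tfrac65.$$

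### 4.2 Bounds on the estimation error

The first lemma shows that a drone which stays close to $\mathcal Z$ cannot be well localised.

**Lemma 4.1.** *Every policy satisfies $\mathcal E\ge c\varepsilon^2$. If $\mathcal Z$ is separated and all its points have order $q$, then every policy also satisfies*
$$\mathcal R\ge c\,\varepsilon^{\beta_q},\qquad \mathcal E\ge c\,\varepsilon^2\,\mathcal R^{-q/(q+1)}.$$

*Proof.* See Appendix A. ∎

These bounds are attained by hovering and occasionally flying a small pattern of size $a$.

**Lemma 4.2.** *Let $z^*$ have order $q$. There are constants $a_0>0$ and $k_0$ such that, for $\varepsilon^{1/(2q+1)}\le a\le a_0$, some policy and some estimator satisfy*
$$\mathbb M\big[\|Z_k-z^*\|^2\wedge1\big]\le Ca^{2q+2},\qquad \mathbb M\big[\|Z_k-\hat Z_k\|^2\big]\le C\varepsilon^2a^{-2q}.$$
*Moreover, $\mathbb E[\|Z_k-z^*\|^2\wedge1]\le Ca^2$ for $k_0\le k\le\varepsilon^{-\kappa-1}$. The constant $C$ does not depend on $a$.*

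*Proof.* See Appendix B. ∎

The last lemma gives an upper bound for every policy.

**Lemma 4.3.** *If $\kappa<2$, then for any finite nonempty $\mathcal Z$, every policy satisfies $\mathcal E\le C(\mathcal R+\varepsilon^2)$.*

*Proof.* See Appendix C. ∎

## 5 Explicit dual control and the estimation-based cost

### 5.1 Position-dependent losses of information

**Assumption 5.1.** There is a finite, nonempty, separated set $\mathcal Z$ such that $\psi\asymp d^2$ on $\mathbb R^2$.

For a bounded $C^2$ function $\psi$, the relation $\psi\asymp d^2$ says that its zeros are the points of $\mathcal Z$, that its Hessian is positive definite there, and that it stays away from zero at infinity.

**Theorem 5.1.** *Suppose that Assumptions 3.1 and 5.1 hold and that all points of $\mathcal Z$ have order $q\in\{1,2\}$. Then:*

*(i) $\inf_\pi\mathcal E(\pi)\asymp\varepsilon^2$.*

*(ii) Every policy satisfies $\Delta\ge c\varepsilon^{\beta_q}$ and*
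$$\mathcal E\ge c\,\varepsilon^2\,\Delta^{-q/(q+1)}.\tag{5}$$

*(iii) For every $\lambda\in[\varepsilon^{\beta_q},1]$, some policy satisfies $\Delta\le C\lambda$ and $\mathcal E\le C\varepsilon^2\lambda^{-q/(q+1)}$.*

*(iv) Every near-optimal policy satisfies $\mathcal E\ge c\varepsilon^{\beta_q}$. If $\kappa<2$, it satisfies $\mathcal E\asymp\varepsilon^{\beta_q}$.*

*Proof.* Assumption 5.1 gives $\Delta\asymp\mathcal R$, so (ii) follows from Lemma 4.1. For (iii), apply Lemma 4.2 at a point of $\mathcal Z$ with $a=\lambda^{1/(2q+2)}\wedge a_0$, and use (3). Statement (i) follows from Lemma 4.1 and from (iii) with $\lambda=1$.

By (ii) and (iii), $\inf\Delta\asymp\varepsilon^{\beta_q}$. Since $2-\beta_q\,q/(q+1)=\beta_q$, inequality (5) gives the lower bound in (iv). The upper bound follows from Lemma 4.3. ∎

Penalties that reward the slope always fall in the worse case $q=2$.

**Lemma 5.2.** *Let $\psi=\Phi(\nabla h)$ satisfy Assumption 5.1, with $\Phi$ of class $C^1$. If $\nabla\Phi(\nabla h(z))\ne0$ for every $z\in\mathcal Z$, then all points of $\mathcal Z$ have order 2.*

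*Proof.* At $z\in\mathcal Z$, we have $0=\nabla\psi(z)=\nabla^2h(z)\,\nabla\Phi(\nabla h(z))$. Hence $\nabla^2h(z)$ is singular.

Suppose that a unit vector $e$ satisfies $\partial_e\nabla h(z)=0$ and $\partial_e\nabla^2h(z)=0$. Then $\nabla h(z+se)=\nabla h(z)+o(s^2)$, so $\psi(z+se)=o(s^2)$. This contradicts Assumption 5.1. ∎

In particular, the lemma applies under Assumption 5.1 to $g^{info}=\varphi(\|\nabla h\|^2)$ with $\varphi\in C^1$ and $\varphi'<0$. This is what we mean by a strictly decreasing function of the slope.

### 5.2 The posterior Cramér–Rao bound

In this subsection, $\eta_k\sim\mathcal N(0,I_4)$. Set
$$n(z)=(-\nabla h(z),1,0,0,0)\in\mathbb R^6,\qquad J=\operatorname{diag}(0,I_3).$$
The PCRB of [4] is $\varepsilon^2P_k$, where $P_{-1}=0$ and
$$P_k=\big((AP_{k-1}A^\top+Q)^{-1}+J+M_k\big)^{-1},\qquad M_k=\mathbb E\big[n(Z_k)n(Z_k)^\top\big].\tag{6}$$
We minimise $\mathbb M[\operatorname{tr}P_k]$ over feedback policies.

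To state the nondegeneracy assumption, we introduce a static problem. Let $\mathcal M$ be the closed convex hull of the matrices $n(z)n(z)^\top$. It is compact. We use the following facts on the Riccati recursion [13]. For constant $M_k=M$, the sequence $P_k$ increases. It is bounded exactly when $(A,(J+M)^{1/2})$ is detectable, which here means that the position block of $M$ is invertible. In that case its limit is the unique positive semidefinite fixed point. This fixed point attracts all positive semidefinite initial values, uniformly on bounded sets.

Let $f(M)=\sup_k\operatorname{tr}P_k$. This function is lower semicontinuous, so it has a minimiser $M_*$ on $\mathcal M$. If $f(M_*)<\infty$, let $P_*$ be the fixed point and define
$$\Sigma_*=AP_*A^\top+Q,\qquad F=P_*\Sigma_*^{-1}A,\qquad S=\sum_{l\ge0}P_*(F^l)^\top F^lP_*.$$
The series converges, because
$$P_*-FP_*F^\top=P_*\big(\Sigma_*^{-1}Q\Sigma_*^{-1}+J+M_*\big)P_*$$
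is positive definite and so $F$ has spectral radius less than one. The matrix $S$ is positive definite.

Differentiating the fixed-point equation shows that $f$ has gradient $-S$ at $M_*$. Optimality of $M_*$ then gives
$$\psi(z):=\operatorname{tr}(SM_*)-n(z)^\top S\,n(z)\ge0,\tag{7}$$
and $\inf\psi=0$ since $M_*\in\mathcal M$. This is the equivalence theorem of optimal design [14] in the present setting. We replace (4) by
$$\Delta(\pi)=\mathbb M[\operatorname{tr}P_k]-\operatorname{tr}P_*.\tag{8}$$

**Theorem 5.3.** *Suppose that Assumption 3.1 holds with standard Gaussian sensor noise, that $f(M_*)<\infty$, and that the function (7) satisfies Assumption 5.1. Then statements (i) to (iv) of Theorem 5.1 hold for the criterion (8), with $q=2$. In particular, every feedback policy that minimises the PCRB has MSE at least $c\varepsilon^{6/5}$, while its averaged PCRB is at most $C\varepsilon^2$.*

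*Proof.* See Appendix D. ∎

The matrix $M_*$ mixes the information available at several sites. One would like the drone to travel between them. Because of the expectation in (6), it scores better by drawing one site at random and staying there.

**Remark 5.1.** Inequality (5) holds for every controller, whatever algorithm produced it. For the two Fisher criteria it reads
$$\mathcal E^3\Delta^2\ge c\,\varepsilon^6.$$
A controller with MSE of the optimal order must therefore have $\Delta$ bounded away from zero. Statement (iv) also applies to optimal policies after adding a control cost with values in $[0,\varepsilon^2]$, since these remain near-optimal for $\Delta$.

**Remark 5.2.** Separation cannot be dropped for general position penalties. For $a=a_0$, the policy of Appendix B stays within mean square distance $C\varepsilon^2$ of a finite set of waypoints and midpoints. Take this set as $\mathcal Z$ and $g^{info}=d^2$. If $\kappa<2$, Lemma 4.3 shows that all near-optimal policies have MSE of order $\varepsilon^2$. So a penalty that prescribes a whole flight pattern can succeed.

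We do not determine the performance of velocity-dependent penalties, or of a PCRB recomputed along an open-loop plan at each step.

## 6 Application to classes of terrains

We first show that the result on slope penalties describes the typical case. Let $\mathcal T$ be the space of $C^3$ maps that are bounded together with their derivatives up to order three, and whose gradient tends to zero at infinity. We equip it with the $C^3$ norm.

**Proposition 6.1.** *For $h$ in an open dense subset of $\mathcal T$, every penalty $\varphi(\|\nabla h\|^2)$ with $\varphi\in C^1$ and $\varphi'<0$ satisfies Assumption 5.1 with a single point of order 2. Theorem 5.1 then applies with $q=2$, for every $U_{\max}$.*

*Proof.* Consider the maps for which $\|\nabla h\|^2$ has a unique maximiser, with negative definite Hessian. They form an open set. They satisfy Assumption 5.1, and Lemma 5.2 gives the order. It remains to prove density.

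Let $\chi(z)=z_1e^{-\|z\|^2/2}$. With $s=\|z\|^2$,
$$\|\nabla\chi(z)\|^2=\big(1+z_1^2(s-2)\big)e^{-s}\le\max\big(1,(s-1)^2\big)e^{-s}.$$
Hence $\|\nabla\chi(0)\|=1$ and $\|\nabla\chi(z)\|\le1-c(\|z\|^2\wedge1)$.

Given $h\in\mathcal T$, let $z^*$ maximise $\|\nabla h\|$. Translate $\chi$ to $z^*$, and rotate it so that $\nabla h(z^*)$ is a nonnegative multiple of $\nabla\chi(z^*)$. For $\tau>0$,
$$\|\nabla(h+\tau\chi)(z)\|\le\|\nabla h(z^*)\|+\tau-c\tau\,(\|z-z^*\|^2\wedge1),$$
with equality at $z^*$. Thus $h+\tau\chi$ belongs to the open set for every $\tau>0$. ∎

The assumptions of Theorem 5.3 hold, for instance, on two crossing ridges.

**Proposition 6.2.** *Let $h(z)=e^{-z_1^2/2}+e^{-z_2^2/2}$ and $U_{\max}<2$. For every positive definite $Q$, we have $f(M_*)<\infty$, and the function (7) satisfies Assumption 5.1. So does every strictly decreasing function of the slope.*

*Proof.* The range of $\nabla h$ is the square $[-b,b]^2$, where $b=e^{-1/2}$. It has interior points, so $\mathcal M$ contains a matrix with invertible position block and $f(M_*)<\infty$.

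Write (7) as $\Phi(\nabla h)$. The function $\Phi$ is a strictly concave quadratic with minimum zero on the square, so its zeros in the square are corners. Let $\nu^*$ be such a zero. On the points of the square at distance $b$ from $\nu^*$, the function $\Phi$ has a positive minimum. By concavity, $\Phi(\nu)\ge c\|\nu-\nu^*\|$ for $\nu$ in the square near $\nu^*$. Hence, on the square, $\Phi$ is comparable to the distance to these zeros.

The corners are attained at the four points $z^*=(\pm1,\pm1)$. The function $se^{-s^2/2}$ has a unique maximum and a unique minimum, both nondegenerate, and vanishes at infinity. Therefore
$$\|\nabla h(z)-\nabla h(z^*)\|\asymp\|z-z^*\|^2\wedge1.$$
This gives $\psi\asymp d^2$ for a subset $\mathcal Z$ of the four points. The vectors $z-2z'+z''$ have even integer coordinates, so $\mathcal Z$ is separated.

For a slope penalty, $\psi\asymp2b^2-\|\nabla h\|^2$ and the same argument applies. ∎

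On this terrain, the summit $z=0$ has order 1. The slope vanishes there, so a slope penalty ranks it as the worst position. Yet for $4/3<\kappa<2$, the penalty $\|z\|^2\wedge1$ gives an MSE of order $\varepsilon^{4/3}$, which beats both Fisher criteria by an unbounded factor.

## 7 Conclusion

In the small-noise TAN model, under the stated nondegeneracy and horizon assumptions, minimising a slope penalty or the PCRB over feedback policies does not approximate the estimation-based problem within any constant factor. The loss is at least of order $\varepsilon^{-4/5}$, and exactly of this order when $\kappa<2$. Solving the explicit problem more accurately cannot repair it, because the lower bound (5) grows as the criterion improves.

## Appendix A. Proof of Lemma 4.1

We compare two trajectories that give the same observations, in the spirit of the Ziv–Zakai bound [15].

**Step 1: a shift along the terrain.** Fix integers $j\ge0$ and $t\ge1$. Let $\delta=\theta\varepsilon\sqrt t$, where $\theta\le1$ is a small constant chosen below, and let $\delta_i=i\delta/t$.

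Let $\mathcal G_k$ be generated by $X_0,\dots,X_k$, the seed and all the sensor noises. Let $e$ be a $\mathcal G_j$-measurable unit vector of $\mathbb R^2$. Define a transformation $T$ of $(X_{j+1},\dots,X_{j+t})$ by
$$Z_{j+i}\mapsto Z_{j+i}+\delta_ie,\qquad H_{j+i}\mapsto H_{j+i}+h(Z_{j+i}+\delta_ie)-h(Z_{j+i}),\qquad V_{j+i}\mapsto V_{j+i}.$$
In the coordinates $(Z,H-h(Z),V)$ this is a translation, so $T$ preserves Lebesgue measure. It leaves all observations unchanged, and hence all controls.

Given $\mathcal G_j$, the path has a density $\rho$ that is a product of Gaussian transition densities. By (1), $T$ replaces $\xi_{j+i}$ by $\xi_{j+i}+\zeta_i$, where $\varepsilon\zeta_i$ is the increment of the displacement between times $j+i$ and $j+i+1$. The ratio $\Lambda=(\rho\circ T)/\rho$ therefore satisfies
$$\log\Lambda=-\sum_{i=0}^{t-1}\zeta_i^\top Q^{-1}\xi_{j+i}-\frac12\sum_{i=0}^{t-1}\zeta_i^\top Q^{-1}\zeta_i.\tag{9}$$

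Let $\hat Z$ be measurable with respect to $\mathcal G_j$ and $I_{j+t}$, and let $D=\{\|Z_{j+t}-\hat Z\|<\delta/2\}$. The map $T$ moves $Z_{j+t}$ by $\delta$ and fixes $\hat Z$, so $T(D)\subset D^c$. Thus
$$\mathbb P(D^c)\ge\mathbb E[\Lambda\mathbf 1_D]\ge\tfrac12\big(\mathbb P(\Lambda\ge\tfrac12)-\mathbb P(D^c)\big),$$
which gives
$$\mathbb P(D^c)\ge\tfrac13\,\mathbb P(\Lambda\ge\tfrac12).\tag{10}$$

For $t=1$, we have $\|\zeta_0\|\le C\theta$ because $h$ is Lipschitz. For small $\theta$, equations (9) and (10) give $\mathbb P(D^c)\ge1/4$. This proves $\mathcal E\ge c\varepsilon^2$.

**Step 2: staying near one point.** From now on, take
$$t_0\le t\le t_1:=\varepsilon^{-2q/(2q+1)},\qquad r=t^{-1/(2q)},\qquad s_j=\sum_{i=0}^t\mathbb E\,d(Z_{j+i})^2,$$
where $t_0$ is a large constant. Let $z^*$ be a point of $\mathcal Z$ nearest to $Z_j$, and let
$$G=\{\|Z_{j+i}-z^*\|\le r\ \text{ for } 0\le i\le t\}.$$

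By (1), $Z_{k+1}-2Z_k+Z_{k-1}$ is the horizontal part of
$$\tfrac12(U_k+U_{k-1})+\varepsilon(\xi^v_{k-1}+\xi^p_k-\xi^p_{k-1}).$$
Suppose that $d(Z_{j+i})\le r$ and $\varepsilon\|\xi_{j+i}\|\le\sigma$ throughout the window. The nearest points $z_i\in\mathcal Z$ then have second differences of norm at most $U_{\max}+4r+3\sigma$. For large $t_0$ and a small constant $\sigma$, separation forces these differences to vanish.

An arithmetic progression in $\mathcal Z$ with more than $|\mathcal Z|$ terms is constant, so $G$ holds. Markov's inequality now gives
$$\mathbb P(G^c)\le t^{1/q}s_j+Ct\varepsilon^2.\tag{11}$$

**Step 3: the likelihood ratio.** If $q=2$, choose $e$ in the kernel of $\nabla^2h(z^*)$. If $q=1$, choose any $e$. In both cases,
$$|\partial_eh(z)-\partial_eh(z^*)|\le C\|z-z^*\|^q.$$
Define
$$w_i=h(Z_{j+i}+\delta_ie)-h(Z_{j+i})-\delta_i\,\partial_eh(z^*).$$
Then $|w_i|\le C\delta(\|Z_{j+i}-z^*\|+\delta)^q$. With $\tau=(e,\partial_eh(z^*),0,0,0)$ and $e_3$ the altitude direction,
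$$\zeta_i=\frac{\delta}{\varepsilon t}\,\tau+\frac{w_{i+1}-w_i}{\varepsilon}\,e_3.$$

Let $\tilde w_i=w_i\mathbf 1\{\|Z_{j+i}-z^*\|\le r\}$, and define $\tilde\zeta_i$ and $\tilde\Lambda$ with $\tilde w$ in place of $w$. On $G$ we have $\tilde\Lambda=\Lambda$.

The variable $\tilde w_{i+1}$ depends only on $\mathcal G_{j+i}$ and the first two coordinates of $\xi_{j+i}$. The variable $(Q^{-1}\xi_{j+i})_3$ is independent of these, because $\operatorname{Cov}(Q^{-1}\xi,\xi)=I$. Consequently, the terms $\tilde\zeta_i^\top Q^{-1}\xi_{j+i}$ are martingale differences.

Apply Chebyshev's inequality to the first sum in (9) and Markov's inequality to the second. This yields
$$\mathbb P(\tilde\Lambda<\tfrac12)\le C\Big(\frac{\delta^2}{\varepsilon^2t}+\frac1{\varepsilon^2}\sum_{i=1}^t\mathbb E\,\tilde w_i^2\Big).$$
For large $t_0$, the inequality $\|z-z^*\|\le r$ implies $\|z-z^*\|=d(z)$. Therefore
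$$\tilde w_i^2\le C\delta^2\big(r^{2q-2}d(Z_{j+i})^2+\delta^{2q}\big).$$
Now $tr^{2q-2}=t^{1/q}$. Also $t^2\delta^{2q}\le\varepsilon^{2q}t^{q+2}\le1$, since $t\le t_1$ and $q+2\le2q+1$. Hence
$$\mathbb P(\tilde\Lambda<\tfrac12)\le C\theta^2\big(1+t^{1/q}s_j\big).$$
Combine this with (10) and (11), and note that $t_1\varepsilon^2\to0$. For small $\theta$, we obtain
$$\mathbb P\big(\|Z_{j+t}-\hat Z\|\ge\delta/2\big)\ge\tfrac14-Ct^{1/q}s_j.\tag{12}$$

**Step 4: averaging over time.** We multiply by $(1-\alpha)\alpha^j$ and sum over $j$. Since $t_1(1-\alpha)\to0$, a time shift of at most $t$ costs a factor at most $\alpha^{-t}\le2$. In particular, the average of $s_j$ is at most $4t\mathcal R$.

First take $\hat Z=z^*$. The left side of (12) is at most $\mathbb P(G^c)+4\delta^{-2}\,\mathbb E\,d(Z_{j+t})^2$. Using (11) and averaging, we get
$$\tfrac15\le C\big(t^{1+1/q}+\delta^{-2}\big)\mathcal R.$$
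For $t=\lfloor t_1\rfloor$, both terms in parentheses have order $\varepsilon^{-\beta_q}$. Thus $\mathcal R\ge c\varepsilon^{\beta_q}$.

Next take $\hat Z=\mathbb E[Z_{j+t}\mid I_{j+t}]$. Averaging (12) gives
$$8\delta^{-2}\mathcal E\ge\tfrac14-Ct^{1+1/q}\mathcal R.$$
Choose $t=\lfloor(c_1/\mathcal R)^{q/(q+1)}\rfloor$. For a small constant $c_1$, the right side is at least $1/8$, and the lower bound on $\mathcal R$ ensures $t\le t_1$.

If $t\ge t_0$, we conclude that $\mathcal E\ge c\varepsilon^2t\ge c\varepsilon^2\mathcal R^{-q/(q+1)}$. If $t<t_0$, then $\mathcal R\ge c$, and the claim follows from $\mathcal E\ge c\varepsilon^2$. ∎

## Appendix B. Proof of Lemma 4.2

**Step 1: moves.** For a horizontal vector $m$, a *move by $m$* starts at an even time $k$ and uses
$$U_k=m-\tfrac32Y_k^v,\qquad U_{k+1}=\tfrac12Y_k^v-m,$$
projected onto the admissible ball if necessary. The projection is inactive when $\|m\|\le U_{\max}/2$ and $\|Y_k^v\|\le U_{\max}/3$. In that case, (1) and (2) give
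$$(Z,H)_{k+2}=(Z,H)_k+m+\varepsilon\big(\xi_k^p+\xi_k^v+\xi_{k+1}^p-2\eta_k^v\big),$$
$$V_{k+2}=\varepsilon\big(\xi_k^v+\xi_{k+1}^v-\eta_k^v\big).$$
The position errors of successive moves are thus independent and centred. At the intermediate time, the displacement is $m/2$ plus $\varepsilon$ times a linear function of the noises of the last three steps.

**Step 2: surveys.** A *survey* starting at $Z$ uses at most six moves to visit the points
$$Z+as,\qquad s\in\mathbb N^2,\quad s_1+s_2\le q,$$
and to return. The moves are relative, so they do not require knowledge of $Z$.

Let $D_a(z)$ be the vector of forward divided differences of $h$ at $z$, with step $a$ and orders $1$ to $q$. In the same differences of the readings $-Y^h$, the initial altitude cancels. The survey therefore measures $D_a(Z)$ with error at most $C\varepsilon a^{-q}N$, where $N$ is the sum of the norms of the noises during the survey.

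Each component of $D_a(z)$ is an average of a derivative of $h$ over points within distance $2a$ of $z$. For small $r_0$ and $a_0$, the differential of $D_a$ on the closed ball $\mathcal B$ of centre $z^*$ and radius $r_0$ is thus uniformly close to the differential at $z^*$ of $(\nabla h,\dots,\nabla^qh)$. The latter is injective because $z^*$ has order $q$. Hence
$$\|D_a(z)-D_a(z')\|\ge c\|z-z'\|\qquad(z,z'\in\mathcal B,\ a\le a_0).$$
Let $\check z\in\mathcal B$ be a least-squares fit to the measured differences. If $Z\in\mathcal B$, then
$$\|\check z-Z\|\le C\varepsilon a^{-q}N.\tag{13}$$
We also require $r_0\le U_{\max}/2$ and $3a_0\le U_{\max}/2$.

**Step 3: the policy.** First, make a bounded number of moves of length at most $U_{\max}/2$, leading from the nominal initial position to $z^*$. Let $k_0$ be the end of this approach. Then repeat the following cycle:

1. Perform a survey and compute $\check z$.
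2. Move by $z^*-\check z$.
3. Make $\ell=\lceil a^{-2q}\rceil$ moves by zero.

The estimator $\hat Z_k$ starts at the nominal position. It increases by $m/2$ at each step of a move by $m$, and it is reset to $\check z$ at the end of each survey. In particular, it equals $z^*$ whenever a survey starts.

**Step 4: error bounds.** Suppose that before time $k$ no projection was active and all surveys started in $\mathcal B$. Then $Z_k-\hat Z_k$ is the sum of three terms:

- the last survey error (13), or the initial error if no survey is complete;
- at most $\ell+C$ independent move errors;
- the error at an intermediate time, if $k$ is odd.

The timetable is deterministic. By the Marcinkiewicz–Zygmund inequality,
$$\|Z_k-\hat Z_k\|\le\varepsilon a^{-q}W_k,\tag{14}$$
where $W_k$ is a function of the noises whose moments of every order are bounded uniformly in $k,a,\varepsilon$. After enlarging $W_k$, we also have $\|Y_k^v\|\le\varepsilon W_k$ at even times.

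Let $K=\varepsilon^{-\kappa-1}$, and let $\Omega_0$ be the event that $W_k\le\varepsilon^{-1/10}$ for all $k\le K$. By a union bound, $\mathbb P(\Omega_0^c)$ is smaller than every power of $\varepsilon$. Since $a^{-q}\le\varepsilon^{-2/5}$, the right side of (14) is at most $\varepsilon^{1/2}$ on $\Omega_0$. By induction, on $\Omega_0$ and up to time $K$, every survey starts in $\mathcal B$ and no projection is active.

The controls are bounded, so $Z_k-\hat Z_k$ always has $L^4$ norm at most $C(1+k)^2$. Moreover, $\alpha^K\le e^{-1/\varepsilon}$. The event $\Omega_0^c$ and the times $k>K$ therefore contribute less than every power of $\varepsilon$ to the discounted means. This proves the bound on the estimator.

Finally, after time $k_0$, the distance $\|\hat Z_k-z^*\|$ is at most $2a$ during surveys and zero during moves by zero. During the correcting move it is at most $\|\check z-z^*\|$, whose mean square on $\Omega_0$ is at most $C\varepsilon^2a^{-2q}$ by (13) and (14). Surveys have discounted frequency at most $C(\ell^{-1}+1-\alpha)$. Hence
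$$\mathbb M\big[\|Z_k-z^*\|^2\wedge1\big]\le C\big(a^2/\ell+\varepsilon^2a^{-2q}+1-\alpha\big)\le Ca^{2q+2}.$$
The last inequality uses $a\ge\varepsilon^{1/(2q+1)}$ and $\kappa>\beta_q$. The same estimates give the bound $Ca^2$ at each time $k_0\le k\le K$. ∎

## Appendix C. Proof of Lemma 4.3

Let $\bar Z_k$ be the dead-reckoning position. It starts at the nominal position and is updated by the horizontal part of $Y_k^v+U_k/2$. Under every policy, $b_k=Z_k-\bar Z_k$ is $\varepsilon$ times a centred random walk. For every integer $m\ge1$,
$$\mathbb M\big[\|b_k\|^{2m}\big]\le C_m\,\varepsilon^{(2-\kappa)m}.$$

Choose $r\le1/3$ such that distinct points of $\mathcal Z$ are more than $6r$ apart. Set $\hat Z_k=z$ if $\|\bar Z_k-z\|\le2r$ for some $z\in\mathcal Z$, and $\hat Z_k=\bar Z_k$ otherwise.

Suppose that $\|b_k\|\le r$. In the first case, $\|Z_k-\hat Z_k\|=d(Z_k)$. In the second, $\|Z_k-\hat Z_k\|\le r\le d(Z_k)$. If instead $\|b_k\|>r$, then $\|Z_k-\hat Z_k\|\le3\|b_k\|$. Thus
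$$\mathbb M\big[\|Z_k-\hat Z_k\|^2\big]\le\mathcal R+C_m\,\varepsilon^{(2-\kappa)m}.$$
Take $m\ge2/(2-\kappa)$ and use (3). ∎

## Appendix D. Proof of Theorem 5.3

**Step 1: the order.** The function (7) equals $\Phi(\nabla h)$ for a strictly concave quadratic $\Phi$. If $\nabla\Phi(\nabla h(z))=0$ at some $z\in\mathcal Z$, then zero is the global maximum of $\Phi$. This forces $\psi\equiv0$, contrary to Assumption 5.1. By Lemma 5.2, all points of $\mathcal Z$ have order 2.

**Step 2: a lower bound on $\Delta$.** Set $N_k=M_k-M_*$. These matrices are bounded, and
$$-\operatorname{tr}(SN_k)=\mathbb E\,\psi(Z_k).$$

The matrix $P_k$ is the last diagonal block of the inverse of the information matrix of $(X_0,\dots,X_k)$ [4]. That matrix is affine in $M_0,\dots,M_k$ and in the initial information $Q^{-1}$. Since inversion is matrix convex, $\operatorname{tr}P_k$ is jointly convex in these variables.

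With initial information $\Sigma_*^{-1}$ and all $M_j=M_*$, we have $P_k=P_*$. The tangent inequality at this point is
$$\operatorname{tr}P_k\ge\operatorname{tr}P_*-\sum_{j=0}^k\operatorname{tr}(S_{k-j}N_j)-\operatorname{tr}\big(S_k(Q^{-1}-\Sigma_*^{-1})\big),\qquad S_l=P_*(F^l)^\top F^lP_*.$$
The $S_l$ decay geometrically, so $\sum_l\alpha^lS_l=S+O(1-\alpha)$. Averaging gives
$$\Delta\ge\mathbb M[\psi(Z_k)]-C(1-\alpha).$$
By Lemma 4.1, $\mathcal R\ge c\varepsilon^{6/5}$, which dominates $1-\alpha$. Hence every policy satisfies
$$\Delta\ge c\,\mathcal R.\tag{15}$$
Together with Lemma 4.1, this proves (ii).

**Step 3: a random choice of site.** Write $M_*$ as a limit of mixtures $\int nn^\top d\nu_l$. Then $\int\psi\,d\nu_l\to0$, so the measures $\nu_l$ concentrate near $\mathcal Z$. Passing to a subsequence gives a probability vector $(\omega_z)$ such that
$$M_*=\sum_{z\in\mathcal Z}\omega_z\,n(z)n(z)^\top.$$

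The law of $Y_0$ has no atoms, so some function $z^*$ of $Y_0$ has law $(\omega_z)$. On the event $\{z^*=z\}$, run the policy of Lemma 4.2 for $z$, with $\varepsilon^{1/5}\le a\le a_1$ and $a_1$ a small constant.

The expectation of a nonnegative quantity on this event is at most its expectation under the policy for $z$. Summing over $z$, the bounds of Lemma 4.2 remain valid with the random $z^*$. In particular, $\mathcal R\le Ca^6$ and $\mathcal E\le C\varepsilon^2a^{-4}$. Since $nn^\top$ is bounded and Lipschitz, we also have
$$\mathbb M\big[\|N_k\|^2\big]\le Ca^6,\qquad \|N_k\|\le Ca\quad(k_0\le k\le K),\tag{16}$$
where $K=\varepsilon^{-\kappa-1}$.

**Step 4: an upper bound on $\Delta$.** Let $\tilde P_k=P_k-P_*$. Near the fixed point, (6) reads
$$\tilde P_{k+1}=F\tilde P_kF^\top-P_*N_{k+1}P_*+O\big(\|\tilde P_k\|^2+\|N_{k+1}\|^2\big).\tag{17}$$
The map $P\mapsto FPF^\top$ is a strict contraction in a suitable norm $|\cdot|$.

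The matrix $P_{k_0}$ is bounded, and the unperturbed recursion converges to $P_*$ uniformly on bounded sets. By continuity and (16), for small $a_1$ the sequence $\tilde P_k$ enters a small neighbourhood of zero at a bounded time $k_1$. By (17), it stays there until time $K$, and
$$|\tilde P_{k+1}|\le\gamma|\tilde P_k|+C\|N_{k+1}\|$$
for some $\gamma<1$. Later times are negligible, because $\|P_k\|\le C(1+k)^3$. Squaring, applying Young's inequality and averaging gives
$$\mathbb M\big[\|\tilde P_k\|^2\big]\le C(a^6+1-\alpha).$$

Let $\Theta=\sum_l(F^l)^\top F^l$, so that $\Theta=I+F^\top\Theta F$ and $S=P_*\Theta P_*$. Multiply (17) by $\Theta$ and take traces:
$$\operatorname{tr}\tilde P_k=\operatorname{tr}(\Theta\tilde P_k)-\operatorname{tr}(\Theta\tilde P_{k+1})+\mathbb E\,\psi(Z_{k+1})+O\big(\|\tilde P_k\|^2+\|N_{k+1}\|^2\big).$$
In the discounted mean, the telescoping term and the times before $k_1$ contribute $O(1-\alpha)$. Therefore
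$$\Delta\le C(\mathcal R+a^6+1-\alpha)\le Ca^6.$$
Taking $a=\lambda^{1/6}\wedge a_1$ proves (iii). Statements (i) and (iv) follow as in Theorem 5.1, using (15) for the upper bound in (iv). ∎

## References

[1] Y. Bar-Shalom, E. Tse. Dual effect, certainty equivalence, and separation in stochastic control. *IEEE Trans. Automatic Control* 19, 1974.

[2] E. Flayac, K. Dahia, B. Hérissé, F. Jean. A unifying vision of Particle Filtering and Explicit dual Model Predictive Control. arXiv:2303.14155, 2023.

[3] M. Araya-López, O. Buffet, V. Thomas, F. Charpillet. A POMDP extension with belief-dependent rewards. *Advances in Neural Information Processing Systems*, 2010.

[4] P. Tichavský, C. H. Muravchik, A. Nehorai. Posterior Cramér–Rao bounds for discrete-time nonlinear filtering. *IEEE Trans. Signal Processing* 46, 1998.

[5] N. Bergman, L. Ljung, F. Gustafsson. Terrain navigation using Bayesian statistics. *IEEE Control Systems Magazine* 19, 1999.

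[6] S. Paris, J.-P. Le Cadre. Planning for terrain-aided navigation. *International Conference on Information Fusion*, 2002.

[7] E. Flayac, K. Dahia, B. Hérissé, F. Jean. Nonlinear Fisher Particle Output Feedback Control and its application to Terrain Aided Navigation. *IEEE Conference on Decision and Control*, 2017. arXiv:2303.14098.

[8] L. Zuo, R. Niu, P. K. Varshney. Conditional posterior Cramér–Rao lower bounds for nonlinear sequential Bayesian estimation. *IEEE Trans. Signal Processing* 59, 2011.

[9] M. Simchowitz, D. J. Foster. Naive exploration is optimal for online LQR. arXiv:2001.09576, 2020.

[10] I. Ziemann, H. Sandberg. Regret lower bounds for learning Linear Quadratic Gaussian systems. arXiv:2201.01680, 2022.

[11] N. B. Keskin, A. Zeevi. Chasing demand: learning and earning in a changing environment. *Mathematics of Operations Research* 42, 2017.

[12] L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, M. Fazel. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412, 2026.

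[13] B. D. O. Anderson, J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

[14] J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Annals of Statistics* 2, 1974.

[15] J. Ziv, M. Zakai. Some lower bounds on signal parameter estimation. *IEEE Trans. Information Theory* 15, 1969.
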